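# Separating generalized bicycle wheel inequalities by shortest paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Cheng's theorem that the bound, cycle and generalized bicycle wheel inequalities for the cut polytope of an $n$-vertex graph can be separated, as one class, in $O(n^5)$ time. The proof partitions the edges of a bicycle wheel into triangles and one 4-cycle. This shows that the wheel inequalities are valid and reduces the search for a violated one to ordinary shortest paths.

*Keywords:* Maximum cut; Separation algorithm; Shortest path

## 1. Introduction

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge 2$ vertices and $m$ edges. A *cut* consists of the edges between some $S\subseteq V$ and $V\setminus S$, and the convex hull of the incidence vectors of cuts is the *cut polytope* $P_G^C$. To *separate* a class of inequalities is to find a member violated by a given point $z^*\in\mathbb Q^E$, or to report that there is none. Running times count arithmetic operations and comparisons.

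Bicycle wheel inequalities are due to Barahona, Grötschel and Mahjoub [1] for bipartite subgraph polytopes, and to Barahona and Mahjoub [2] for cut polytopes. Gerards [7] separated them by computing minimum weight odd cycles. Cheng [3, Theorem 3.3] extended this method to the *generalized* inequalities, in which the edges of the wheel are replaced by walks. Together with the bound and cycle inequalities, these can be separated in $O(n^5)$ time. Other classes containing the ordinary bicycle wheel inequalities were later separated through disjunctive cuts [9] and $\{0,\frac12\}$-cuts [10].

Our aim is a simpler proof of Cheng's theorem, with the same running time. The edges of a bicycle wheel split into a string of triangles, attached alternately to the two hub vertices, and one 4-cycle. Two consecutive triangles form a bowtie, and *any* positive number of bowties can be strung together. Hence the search for the best wheel carries no parity constraint and needs no odd cycle computation. The only result we use without proof is an all-pairs shortest path algorithm. Section 2 treats the cycle inequalities, Section 3 proves the theorem, and Section 4 compares the proof with earlier ones.

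## 2. Preliminaries

Consider a digraph with $N$ vertices and non-negative arc lengths, loops allowed. Floyd's algorithm [6] finds in $O(N^3)$ time, for all $u$ and $w$, the least length of a walk from $u$ to $w$ with at least one arc. For any given pair, such a walk with at most $N$ arcs can then be read off in $O(N)$ time.

A *signed walk* in $G$ is a walk in which every step is labelled $+$ or $-$. Two steps along the same edge may have different labels. We call a signed walk *odd* if it has an odd number of $+$ steps. Its *length* at $z$ is

$$\ell_z(P)=\sum_{+\text{ steps }e}(1-z_e)+\sum_{-\text{ steps }e}z_e .$$

The *bound inequalities* are $0\le z_e\le 1$ for $e\in E$. The *cycle inequalities* are $\ell_z(C)\ge1$ for all odd signed cycles $C$.

Given $z^*\in[0,1]^E$, let $\alpha(u,v)=\alpha(v,u)$ be the least length at $z^*$ of an odd walk from $u$ to $v$, where $u=v$ is allowed. This is finite because $G$ is connected and has an edge. The next result is the cycle separation method of [2], which we prove for completeness.

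**Proposition 2.1.** *Let $z^*\in[0,1]^E$. In $O(n^3)$ time one can compute all $\alpha(u,v)$, with walks of at most $2n$ steps attaining them, and either find a violated cycle inequality or conclude that every odd closed walk has length at least $1$ at $z^*$.*

**Proof.** Form a graph on $V\times\{0,1\}$ as follows. For each edge $e=uv$ and each $i\in\{0,1\}$, join $(u,i)$ to $(v,i)$ with length $z_e^*$, and to $(v,1-i)$ with length $1-z^*_e$. Odd walks from $u$ to $v$ correspond to walks of the same length from $(u,0)$ to $(v,1)$, so Floyd's algorithm gives $\alpha$.

If $\alpha(v,v)\ge1$ for all $v$, we are done. Otherwise we have an odd closed walk of length less than $1$ with at most $2n$ steps. As long as it can be split at a repeated vertex into two closed walks with fewer steps, keep the odd one. This does not increase the length, and takes $O(n^2)$ time in all. We end with either a cycle or one edge traversed twice with opposite labels. The latter has length exactly $1$, so we have a violated cycle inequality. $\square$

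For $k\ge1$, the *bicycle wheel* $W_k$ has a *rim* cycle $v_0v_1\cdots v_{2k}$, a *hub* edge $ab$, and *spokes* $av_i$ and $bv_i$ for $0\le i\le 2k$.

## 3. Bicycle wheel inequalities with walks

A *placement* of $W_k$ assigns a vertex of $G$ to each vertex of $W_k$, with repetitions allowed. We use the same letters $a,b,v_0,\dots,v_{2k}$ for the assigned vertices. Given a placement, choose for each edge $e$ of $W_k$ an odd walk $P_e$ in $G$ between the vertices assigned to its ends. The resulting *generalized bicycle wheel inequality* is

$$\sum_{e\in E(W_k)}\ell_z(P_e)\ \ge\ 2k+2. \tag{1}$$

Its *slack* is the left side minus the right side.

This is the class of [3]. There, (1) is first written for a subdivision of $W_k$, and vertices are then identified without creating loops, which turns the paths into walks. Conversely, any choice of walks is obtained by subdividing each $e$ into as many edges as $P_e$ has steps, and identifying vertices with the same image in $G$.

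The proof rests on the following observation.

**Proposition 3.1.** *The edges of $W_k$ are partitioned by the 4-cycle $a\,b\,v_0\,v_{2k}$ and the $2k$ triangles*

$$a\,v_0v_1,\quad b\,v_1v_2,\quad a\,v_2v_3,\quad b\,v_3v_4,\quad\dots,\quad a\,v_{2k-2}v_{2k-1},\quad b\,v_{2k-1}v_{2k}.$$

**Proof.** The triangles use, once each, all rim edges except $v_0v_{2k}$, all spokes at $a$ except $av_{2k}$, and all spokes at $b$ except $bv_0$. These three edges and $ab$ form the 4-cycle. $\square$

Accordingly, we split the right side of (1) into $1$ for each triangle and $2$ for the 4-cycle. Validity is not needed for separation, but it follows at once.

**Proposition 3.2.** *Inequality (1) is valid for $P^C_G$.*

**Proof.** Let $z$ be the incidence vector of a cut. The length of a signed walk is then a non-negative integer. If its ends are on the same side of the cut, it crosses the cut an even number of times, so its length has the parity of its number of $+$ steps. Hence the three walks of each triangle have odd total length, and the four walks of the 4-cycle have even total length.

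Among the $2k+1$ rim vertices, two consecutive ones are on the same side. Rotate the rim labels so that these are $v_{2k}$ and $v_0$. The walk between them has odd length, so the 4-cycle contributes at least $2$. Each triangle contributes at least $1$. $\square$

Now let $z^*$ be given. We check the bound inequalities and apply Proposition 2.1. If no violated inequality is found, every odd closed walk has length at least $1$. In particular all cycle inequalities hold and, since three odd walks joined end to end form an odd walk,

$$t(u,v,w):=\alpha(u,v)+\alpha(v,w)+\alpha(w,u)-1\ \ge\ 0\qquad\text{for all }u,v,w\in V.$$

Fix the hub vertices $a,b\in V$, and put

$$q(u,w):=\alpha(a,b)+\alpha(b,u)+\alpha(u,w)+\alpha(w,a)-2 .$$

For a given placement the walks $P_e$ are chosen independently, so the slack of (1) at $z^*$ is least when each is a shortest odd walk. By Proposition 3.1, this least slack is

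$$q(v_0,v_{2k})+\sum_{j=1}^{k}\bigl[\,t(a,v_{2j-2},v_{2j-1})+t(b,v_{2j-1},v_{2j})\,\bigr]. \tag{2}$$

The vertex $v_{2j-1}$ occurs only in the $j$th bracket. So take the complete digraph on $V$, with loops, and give the arc $(u,w)$ the length

$$\beta(u,w):=\min_{v\in V}\,\bigl[\,t(a,u,v)+t(b,v,w)\,\bigr]\ \ge\ 0 .$$

After minimizing over $v_1,v_3,\dots,v_{2k-1}$, the sum in (2) is the length of the walk $v_0,v_2,\dots,v_{2k}$ in this digraph. As $k$ and the placement vary, this ranges over all walks with at least one arc. Let $d(u,w)$ be the least length of such a walk from $u$ to $w$. Then the least slack of an inequality (1) with hub vertices $a,b$ is exactly

$$\min_{u,w\in V}\ \bigl[\,q(u,w)+d(u,w)\,\bigr]. \tag{3}$$

Computing $\beta$ directly, $d$ by Floyd's algorithm, and then (3) takes $O(n^3)$ time. The minimizers give a placement with $k\le n$, and its inequality is assembled from $6k+4$ stored walks in $O(n^2)$ time. We do this for all $n^2$ pairs $a,b$. Some inequality (1) is violated if and only if (3) is negative for some pair. We have proved the following.

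**Theorem 3.3** (Cheng [3]). *The bound, cycle and generalized bicycle wheel inequalities, taken together, can be separated in $O(n^5)$ time. If $z^*$ satisfies the bound and cycle inequalities, a generalized bicycle wheel inequality of least slack among those with prescribed hub vertices can be found in $O(n^3)$ time.*

Every length computed is a sum of $O(n^2)$ terms $\pm1$ or $\pm z^*_e$, so the algorithm is also polynomial in the bit model. If the hub vertices are required to be adjacent in $G$, only $O(m)$ pairs are examined. This gives the $O(mn^3)$ bound of [3] for that subclass.

## 4. Remarks

Several ideas above come from earlier work. Fixing the hub, and using cycle inequalities to obtain non-negative lengths, are due to Gerards [7]. Replacing each $P_e$ by a shortest odd walk is due to Cheng [3], who traces the use of intersecting walks to Cheriyan et al. [4]. Taking two rim steps at a time is related to the usual bipartite doubling for odd cycles (see [8]). For stable set polytopes, de Vries [5] reduced the separation of 1-wheel inequalities to shortest paths in a product graph.

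The difference lies in Proposition 3.1. The proof in [3] covers the rim and spokes by all $4k+2$ triangles formed by a rim edge and a hub vertex, each with weight $\frac12$. This leaves a minimum weight odd cycle problem for every hub. Validity is obtained separately, from the ordinary bicycle wheel inequality, an edge subdivision theorem of [2], and a proposition on identifying vertices. Here one partition replaces the fractional cover, the odd cycle subroutine and these three validity results.

The search in [3] runs only over placements with distinct vertices, and the reduction to that case is left implicit. Our proof needs no such reduction, because (3) covers all placements. If distinct vertices are wanted, however, (2) supplies them.

To see this, assume that the bound and cycle inequalities hold, and take a placement for which (2) is negative. Its value is unchanged by rotating the rim labels, and a rotation brings any given edge of $W_k$ onto the 4-cycle. If both ends of that edge were placed at one vertex $x$, then $q(v_0,v_{2k})$ would be $\alpha(x,x)-1$ plus a value of $t$, and (2) would be non-negative. So only non-consecutive rim vertices can coincide. If two do, one of the rim paths between them has an even number of edges, so after a rotation $v_0=v_{2j}$ with $1\le j<k$. Deleting $v_0,\dots,v_{2j-1}$ removes $j$ non-negative brackets from (2) and leaves the term $q$ unchanged. Repeating this gives an inequality with the same hub that is at least as violated and has distinct $a,b,v_0,\dots,v_{2k}$. For the placement found in Section 3 this takes $O(n^2)$ time. Thus both separation bounds also hold for the class in which these vertices must be distinct, while the walks may still intersect.
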